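# Chernoff Information between Gaussian Graphs without Interlacing or Cofactor Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wei, Wang and Yuan expressed the Chernoff information of two centered Gaussian distributions through generalized eigenvalues. They also identified an optimal linear dimension reduction and ordered the Chernoff information along a chain of independent grafting operations. We give short, self-contained proofs of these results, all based on the Chernoff coefficient. For dimension reduction, the Cauchy–Binet formula turns three determinants into averages with common weights, and Jensen's inequality replaces eigenvalue interlacing. For grafting, conditioning on the fixed part of the tree gives one factor per operation. Each factor is symmetric and at most one, which yields both the optimal parameter $1/2$ and the ordering.

## I. Introduction

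When one of two distributions must be identified from independent samples, the best exponent of the average error probability is their Chernoff information [1]. Li, Wei, Wang and Yuan [2] studied this quantity for Gaussian graphs and reached three main conclusions:

- It is an explicit function of the generalized eigenvalues, to which unit eigenvalues contribute nothing [2, Props. 3–5].
- Along a chain of independent grafting operations, its optimal parameter is $1/2$, and it cannot decrease when a stretch of the chain is extended [2, Props. 6, 7].
- Among linear observations of a given dimension, it is maximized by keeping some of the largest and some of the smallest generalized eigenvalues [2, Prop. 8].

Since [2] does not single out one theorem, we prove all three in full.

The eigenvalue formula rests on a classical Gaussian integral and on the description of Chernoff information as a maximum; see Fukunaga [3] and Nielsen [4]. We include a short derivation but claim no new idea for it. The simplifications are in the other two results, which have the longest proofs in [2].

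Selecting generalized eigenvectors for discrimination goes back at least to Kadota and Shepp [5], and Bajović, Sinopoli and Xavier [6] studied projections under the Chernoff criterion. The proof in [2] establishes interlacing from sign changes of a characteristic polynomial and then removes one dimension at a time. The shortest earlier route we know uses the Poincaré separation theorem, as in work on related divergences [7], [8]. It diagonalizes the reduced pair, bounds its eigenvalues through the min–max principle, and matches them with eigenvalues of the original pair. Our argument is specific to the Chernoff coefficient, but it needs none of these steps.

For grafting, [2] obtains the parameter $1/2$ by reducing trees to small configurations and cancelling minors of a precision matrix in three cases. It obtains the ordering from tree reductions and a marginalization inequality of [9]. The longer version [10] observes that an involution exchanging the hypotheses forces the parameter $1/2$. It applies this to one operation, but treats several independent operations by a trace computation. We apply that symmetry idea after conditioning. Splitting an affinity into conditional factors is also a known device, used for example by Daskalakis and Pan [11].

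Our contribution is thus two short arguments: inequality (12) for dimension reduction and factorization (9) for grafting. No result of [2], [9] or [10] is assumed.

Section II fixes the model. Sections III, IV and V treat generalized eigenvalues, grafting and dimension reduction, and Section VI concludes. Complete proofs are in the appendices.

## II. System Model

Let $f_1,f_2$ be centered Gaussian densities on $\mathbb R^N$ with positive definite covariance matrices $\Sigma_1,\Sigma_2$. Their Kullback–Leibler divergence is

$$
D(\Sigma_1\|\Sigma_2)=\tfrac12\left(\ln\frac{|\Sigma_2|}{|\Sigma_1|}+\operatorname{tr}(\Sigma_2^{-1}\Sigma_1)-N\right).\tag{1}
$$

For $t\in[0,1]$, put $\Sigma_{(t)}^{-1}=t\Sigma_1^{-1}+(1-t)\Sigma_2^{-1}$. The Chernoff information is

$$
CI(\Sigma_1\|\Sigma_2)=D(\Sigma_{(t^*)}\|\Sigma_1)=D(\Sigma_{(t^*)}\|\Sigma_2),
$$

where $t^*$, written $\lambda^*$ in [2], makes the two divergences equal. If $\Sigma_1=\Sigma_2$, every $t$ does so, and we set $t^*=1/2$. The *Chernoff coefficient* is

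$$
Z(t)=\int f_1^{\,t}f_2^{\,1-t}.
$$

A *Gaussian tree* $T$ has centered, unit-variance, jointly Gaussian variables at its nodes. The covariance of two nodes is the product of the edge weights on the path between them. Weights lie in $(-1,1)$, as positive definiteness requires.

Let $\varphi$ be the standard normal density. Define $c_w$ by requiring $v\mapsto\varphi(v)c_w(u,v)$ to be the density of $N(wu,1-w^2)$. Then $\varphi(u)\varphi(v)c_w(u,v)$ is the standard bivariate normal density with correlation $w$, so $c_w$ is symmetric. The density of $T$ is

$$
f_T(x)=\prod_{\text{nodes }a}\varphi(x_a)\prod_{\text{edges }ab}c_{w_{ab}}(x_a,x_b).\tag{2}
$$

To see this, draw a root from $\varphi$ and each child $b$ of a node $a$ from $N(w_{ab}x_a,1-w_{ab}^2)$. The resulting vector has the required covariances and has density (2).

In dimension reduction, only $Ax$ is observed, where $A$ is an $N_O\times N$ matrix and $1\le N_O\le N$. We write $Z_A$ and $CI_A$ for the coefficient and the information of the pair $A\Sigma_1A^T,A\Sigma_2A^T$. If the rows of $A$ are dependent, we first keep a maximal independent set of them, which gives an equivalent observation. For $A=0$ the information is zero.

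## III. Generalized Eigenvalues and the Chernoff Coefficient

### A. Diagonal coordinates

The generalized eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ are the eigenvalues of $\Sigma_1\Sigma_2^{-1}$. This matrix is similar to the positive definite matrix $\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$, so they are positive. Write the latter as $U\Lambda U^T$, with $U$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_i)$. Then $P=U^T\Sigma_2^{-1/2}$ satisfies

$$
P\Sigma_1P^T=\Lambda,\qquad P\Sigma_2P^T=I.\tag{3}
$$

Below, $P$ may be any matrix satisfying (3).

### B. The eigenvalue formula

Put $\beta=\prod_i\lambda_i=|\Sigma_1|/|\Sigma_2|$ and

$$
d_i(t)=t+(1-t)\lambda_i,\qquad \psi_t(s)=\frac{t+(1-t)s}{s^{1-t}}.
$$

**Proposition 1.** *We have*

$$
Z(t)^{-2}=\frac{|t\Sigma_2+(1-t)\Sigma_1|}{|\Sigma_1|^{1-t}|\Sigma_2|^{t}}=\prod_i\psi_t(\lambda_i)\tag{4}
$$

*and*

$$
CI(\Sigma_1\|\Sigma_2)=-\ln Z(t^*)=\max_{0\le t\le1}\,[-\ln Z(t)].\tag{5}
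$$

*Consequently,*

$$
CI(\Sigma_1\|\Sigma_2)=\frac12\sum_i\ln\left((1-t^*)\sqrt{\lambda_i}+\frac{t^*}{\sqrt{\lambda_i}}\right)+\frac12\left(t^*-\frac12\right)\ln\beta.\tag{6}
$$

*If $\Sigma_1\ne\Sigma_2$, then $t^*$ is the unique minimizer of $Z$. It is also the unique solution in $[0,1]$ of the system*

$$
\sum_i\frac1{d_i(t)}=N+(t-1)\ln\beta,\qquad \sum_i\frac{\lambda_i}{d_i(t)}=N+t\ln\beta.\tag{7}
$$

See Appendix A for the proof.

### C. Unit eigenvalues

Since $\psi_t(1)=1$, appending a unit eigenvalue leaves the whole function $Z$ unchanged. It therefore changes neither $t^*$ nor the Chernoff information.

Two operations from [9] have this effect on a pair of trees. *Adding* attaches a new leaf to the same node $a$ of both trees, with the same weight $w$. *Division* replaces a common edge $pq$ of weight $w_1w_2$ by a path through a new node, with weights $w_1$ and $w_2$.

**Proposition 2.** *Adding and division each append one unit generalized eigenvalue and preserve the others.*

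See Appendix B for the proof.

## IV. Ordering along an Independent Grafting Chain

A grafting operation moves one endpoint of an edge, keeping its weight, so that the result is again a tree. Consider a chain $T_1\leftrightarrow\dots\leftrightarrow T_n$ in which operation $k$ turns $T_k$ into $T_{k+1}$.

The operations are *independent* in the sense of [2] if the tree consists of an unchanged central subtree with branches attached, and different operations use different branches. There are three types:

1. A subtree is cut from a branch and reattached to the same branch.
2. The edge from the center to a branch is moved to another node of that branch.
3. A subtree is cut from one branch and attached to another.

Let $R_k$ be the subtree cut off if operation $k$ has type 1 or 3, and the whole branch if it has type 2. Let $C$ consist of all remaining nodes. This gives the following structure, which is all we use.

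> **(S)** The nodes are partitioned into subtrees $C,R_1,\dots,R_{n-1}$ whose internal edges and weights never change. The only other edges are one *bridge* from each $R_k$ to $C$. Operation $k$ moves one endpoint of the $k$-th bridge, either within $C$ or within $R_k$.

**Proposition 3.** *In a chain satisfying (S), and hence in every independent grafting chain, each pair of trees has $t^*=1/2$, and*

$$
CI(T_i\|T_j)\le CI(T_p\|T_q)\qquad\text{whenever }p\le i\le j\le q.
$$

The reason is that the subtrees $R_k$ are conditionally independent given the variables on $C$, and each operation affects only one of their conditional laws. Appendix C gives the proof.

## V. Optimal Dimension Reduction

Let $m$ be the number of generalized eigenvalues greater than $1$. For integers $k$ with

$$
\max\{N_O+m-N,0\}\le k\le\min\{m,N_O\},\tag{8}
$$

let $S_k$ consist of the first $k$ and the last $N_O-k$ indices in $\{1,\dots,N\}$. Let $A_k$ be formed by the rows of $P$ indexed by $S_k$.

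**Proposition 4.** *Every $N_O\times N$ matrix $A$ satisfies*

$$
CI_A\le\max_k CI_{A_k},
$$

*where $k$ ranges over (8). Thus one of the matrices $A_k$ is optimal.*

Appendix D shows that, for each fixed $t$, no linear observation does better than the best selection of rows of $P$. The shape of $\psi_t$ then determines which rows to select.

## VI. Conclusion

The results of [2] follow from three expressions for the Chernoff coefficient. As a product over generalized eigenvalues, it gives the formula for Chernoff information. As an average of conditional factors, it gives the results on grafting. As a ratio of determinants expanded by Cauchy–Binet, it gives the optimal dimension reduction.

## Appendix A. Proof of Proposition 1

The Gaussian integral gives $Z(t)^2=|\Sigma_{(t)}|\,|\Sigma_1|^{-t}|\Sigma_2|^{t-1}$. Since $\Sigma_1\Sigma_{(t)}^{-1}\Sigma_2=t\Sigma_2+(1-t)\Sigma_1$, whose determinant is $|\Sigma_2|\prod_i d_i$, we obtain (4). Hence

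$$
J(t):=-\ln Z(t)=\tfrac12\sum_i\ln d_i-\tfrac12(1-t)\ln\beta,
\qquad
2J'(t)=\sum_i\frac{1-\lambda_i}{d_i}+\ln\beta.
$$

If $\Sigma_1=\Sigma_2$, then $J=0$ and the claims are immediate. Otherwise some $\lambda_i\ne1$ by (3), so $J$ is strictly concave. As $J(0)=J(1)=0$, its unique maximizer is the unique zero of $J'$.

The matrices $\Sigma_1\Sigma_{(t)}^{-1}$ and $\Sigma_2\Sigma_{(t)}^{-1}$ have eigenvalues $d_i$ and $d_i/\lambda_i$, respectively. Substituting into (1) gives

$$
\begin{aligned}
D(\Sigma_{(t)}\|\Sigma_1)-J(t)&=\tfrac12\Big(\sum_i\frac1{d_i}-N+(1-t)\ln\beta\Big)=(1-t)J'(t),\\
D(\Sigma_{(t)}\|\Sigma_2)-J(t)&=\tfrac12\Big(\sum_i\frac{\lambda_i}{d_i}-N-t\ln\beta\Big)=-tJ'(t).
\end{aligned}
$$

So equality of the two divergences and the system (7) are each equivalent to $J'(t)=0$. At that point both divergences equal $J(t)$, which proves (5). Writing $\ln d_i=\ln(d_i/\sqrt{\lambda_i})+\frac12\ln\lambda_i$ gives (6). ∎

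## Appendix B. Proof of Proposition 2

Both operations preserve path products between old nodes, so the old vector $x$ keeps its law in each tree. By (2), the conditional density of the new variable $y$ given $x$ is proportional to

$$
\varphi(y)c_w(x_a,y)\qquad\text{or}\qquad\varphi(y)c_{w_1}(x_p,y)c_{w_2}(y,x_q).
$$

It is therefore the same Gaussian law $N(v^Tx,s)$ in both trees. In the coordinates $(x,\,y-v^Tx)$, the covariance matrices are $\operatorname{diag}(\Sigma_1,s)$ and $\operatorname{diag}(\Sigma_2,s)$, with generalized eigenvalues $\lambda_1,\dots,\lambda_N,1$. A common invertible linear change of coordinates preserves generalized eigenvalues. ∎

## Appendix C. Proof of Proposition 3

*Factorization.* Let operation $k$ replace the bridge $ab$ by $a'b'$, both of weight $w$, where $a,a'\in C$ and $b,b'\in R_k$. Write $x$ for the variables on $C$ and $y$ for those on $R_k$. Put

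$$
g_k(y\mid x)=f_{R_k}(y)\,c_w(x_a,y_b),\qquad \tilde g_k(y\mid x)=f_{R_k}(y)\,c_w(x_{a'},y_{b'}).
$$

Both are probability densities in $y$, because each coordinate has marginal $\varphi$ under $f_{R_k}$.

By (2), the density of $T_i$ is $f_C\prod_{k<i}\tilde g_k\prod_{k\ge i}g_k$. Let $Z_{ij}$ be the coefficient of $T_i$ and $T_j$, where $i\le j$. Integrating over each $R_k$ separately gives

$$
Z_{ij}(t)=\int f_C(x)\prod_{i\le k<j}h_k(t,x)\,dx,
\qquad
h_k(t,x)=\int g_k^{\,t}\,\tilde g_k^{\,1-t}\,dy.\tag{9}
$$

*Ordering.* Since $g_k^t\tilde g_k^{1-t}\le tg_k+(1-t)\tilde g_k$, we have $0\le h_k\le1$. For $p\le i\le j\le q$, the product for $Z_{pq}$ contains every factor of the product for $Z_{ij}$. Thus $Z_{pq}\le Z_{ij}$, and (5) gives the ordering.

*Symmetry.* With $Y$ drawn from $f_{R_k}$,

$$
h_k(t,x)=\mathbb E\big[c_w(x_a,Y_b)^t\,c_w(x_{a'},Y_{b'})^{1-t}\big].\tag{10}
$$

Only one endpoint of the bridge moves, so there are two cases.

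- If $a=a'$, exchange $Y_b$ and $Y_{b'}$ in (10). Their joint law is unchanged, since they are centered and jointly Gaussian with equal variances.
- If $b=b'$, then (10) is the Chernoff coefficient of $N(wx_a,1-w^2)$ and $N(wx_{a'},1-w^2)$. Reflection in the midpoint of the two means exchanges these densities.

In both cases $h_k(t,x)=h_k(1-t,x)$, so $Z_{ij}(t)=Z_{ij}(1-t)$ by (9). If the two laws differ, the minimizer of $Z_{ij}$ is unique and must be $1/2$. If they coincide, $t^*=1/2$ by convention. ∎

## Appendix D. Proof of Proposition 4

We may assume that $A$ has $r$ independent rows, where $1\le r\le N_O$. Write $A=BP$. By (3), the reduced covariance matrices are $B\Lambda B^T$ and $BB^T$.

For an $r$-element set $S$ of indices, let $B_S$ be the square submatrix of $B$ with those columns. The Cauchy–Binet formula states that $\det(FG^T)=\sum_S\det F_S\det G_S$ for $r\times N$ matrices $F,G$. In particular, the numbers $(\det B_S)^2/|BB^T|$ sum to one. Draw $S$ with these probabilities, which form the usual determinantal measure [12]. For any numbers $u_1,\dots,u_N$, the same formula gives

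$$
\frac{|B\operatorname{diag}(u_i)B^T|}{|BB^T|}=\mathbb E\prod_{i\in S}u_i.\tag{11}
$$

Fix $t\in[0,1]$. Apply (4) to the reduced pair, then (11), then Jensen's inequality for the concave function $s\mapsto s^{1-t}$:

$$
Z_A(t)^{-2}
=\frac{\mathbb E\prod_{i\in S}d_i}{\big(\mathbb E\prod_{i\in S}\lambda_i\big)^{1-t}}
\le\frac{\mathbb E\prod_{i\in S}d_i}{\mathbb E\prod_{i\in S}\lambda_i^{1-t}}
\le\max_{|S|=r}\prod_{i\in S}\psi_t(\lambda_i).\tag{12}
$$

The last step holds because $d_i=\psi_t(\lambda_i)\lambda_i^{1-t}$.

Now $\psi_t'(s)=t(1-t)s^{t-2}(s-1)$. So $\psi_t$ is nonincreasing on $(0,1]$, nondecreasing on $[1,\infty)$, and at least $\psi_t(1)=1$. We can therefore enlarge a maximizing set in (12) to $N_O$ elements without decreasing its product.

Suppose $k$ of these elements lie in $\{1,\dots,m\}$. Then $k$ satisfies (8). Replacing them by the first $k$ indices, and the others by the last $N_O-k$, again does not decrease the product. By (3), (4) and (5),

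$$
-\ln Z_A(t)\le\tfrac12\sum_{i\in S_k}\ln\psi_t(\lambda_i)=-\ln Z_{A_k}(t)\le\max_l CI_{A_l},
$$

where $l$ ranges over (8). Maximizing over $t$ completes the proof. ∎
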